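# The Approximation Threshold of Markovian Subsidies for State-Wise ε-IC Agents in Principal-Agent MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Tao (2026) showed how to compute optimal robust subsidies in a principal-agent MDP when the agent's tolerance $\epsilon$ is imposed only at the initial state. A *value-consistent* agent must stay within $\epsilon$ of its optimum after every history, so the principal should be able to do better against it. We show that, in the worst case, an efficient principal using Markovian subsidies cannot.

Normalize the range of social welfare to one, and let the agent use history-dependent policies. For every fixed rational $\epsilon\in(0,0.08]$, the threshold for polynomial-time additive approximation is exactly
$$\gamma(\epsilon)=2\sqrt\epsilon-2\epsilon-\epsilon\ln(1/\epsilon).$$
The scheme of Hu and Tao attains this error, and every smaller constant is NP-hard. The hardness holds with constant horizon, constantly many actions and zero agent rewards, and also for Markovian agents. Against a *greedy* state-wise agent with small $\epsilon$, it is NP-hard to tell whether the best Markovian scheme has value $1-O(\epsilon\log(1/\epsilon))$ or value near zero. In contrast, history-dependent subsidies against history-dependent agents of either kind can be optimized to additive error $\delta$ in time polynomial in the input size, $1/\epsilon$ and $1/\delta$.

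## 1 Introduction

A principal who subsidizes an imperfect agent must make mistakes costly enough that they become rare. How much this costs her depends on where the agent's tolerance for error applies.

As an example, let the agent either finish a task worth $1$ to the principal or quit. The agent has no preference of its own and tolerates a loss of $\epsilon=0.01$. If finishing earns a bonus $v\ge\epsilon$, the agent may quit with probability $\epsilon/v$. The best bonus is $\sqrt\epsilon$, which leaves the principal $(1-\sqrt\epsilon)^2=0.81$.

Now suppose that quitting requires many consecutive refusals. Nothing changes for an agent constrained only at the start, since it can decide at the outset to refuse every time. An agent that stays nearly optimal after each refusal cannot follow that plan. Against it, a slowly shrinking bonus raises the principal's value to almost $0.944$.

Here it is obvious where to put the bonuses. In a general MDP, a bonus at one state also changes the incentives at every state that can reach it. This raises the following question.

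> *How much of the benefit of state-wise rationality can a principal collect in polynomial time?*

**Our Contributions** We work in the model of Hu and Tao (2026), with the range of social welfare normalized to one. Write
$$\lambda=\epsilon+\epsilon\ln(1/\epsilon),\qquad \gamma=2\sqrt\epsilon-\epsilon-\lambda .$$

We first bound what any scheme can achieve against a history-dependent value-consistent agent (Proposition 3.2). On *goal instances*, which generalize the example, the optimum always lies between $(1-\sqrt\epsilon)^2$ and $1-\lambda$.

Our main result, Theorem 4.1, is that for Markovian subsidies it is NP-hard to tell the two ends of this interval apart, up to any fixed error. At $\epsilon=0.01$, for instance, it is NP-hard to distinguish a value of at least $0.943$ from a value of at most $0.811$. For $\epsilon\le0.08$, it follows that $\gamma$ is the exact additive approximation threshold over all normalized instances (Theorem 4.2). If the agent must also be Markovian, the threshold lies in $[\gamma,\gamma+\lambda]$, so it is still $(2-o(1))\sqrt\epsilon$.

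Next we treat the greedy agent. For $\epsilon\le0.01$, no constant fraction of the Markovian optimum can be obtained unless P = NP (Theorem 5.1). The additive threshold lies in $[1-12\lambda,\,1-\lambda]$, and the upper end is attained by paying nothing.

Finally, Theorem 6.1 gives an additive approximation scheme for both agents when both parties may use the history. The hardness of additive approximation therefore comes from requiring the *subsidies* to be Markovian.

**Related work** The closest work is Hu and Tao (2026). For the value-consistent agent, they show by example that worst-case responses can require memory, but prove no complexity bound. For the greedy agent, they prove NP-hardness with a gap that shrinks polynomially in the instance size.

*Approximate best responses.* Robust commitments are hard to approximate in Stackelberg games (Gan et al., 2023) and in persuasion (Yang & Zhang, 2024). For one-shot contracts, Bacchiocchi et al. (2025) give an exact algorithm and the loss bound $2\sqrt\epsilon-\epsilon$. In MDPs, hardness is known for reward design under admissibility constraints (Banihashem et al., 2022) and under a budget (Ben-Porat et al., 2024). Our model has neither restriction.

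*Constraints after every history.* For a fixed scheme, finding the worst value-consistent response is a case of planning with participation constraints, which Zhang et al. (2022) solve in polynomial time. In a discounted model, Gan and Mandal (2026) show that stationary policies are hard to approximate while history-dependent ones are tractable. These results concern the inner minimization. Ours concern the outer choice of subsidies.

*Techniques.* We reduce from Label Cover (Arora et al., 1998; Raz, 1998), using the notion of smoothness due to Khot (2002). Our approximation scheme combines two known choices of state variable: promised utilities (Spear & Srivastava, 1987; see Bollini et al., 2024, for contracts in MDPs) and accumulated Lagrange multipliers (Marcet & Marimon, 2019).

## 2 Problem Formulation

**The Principal-Agent MDP Model** An instance has finite sets of states $\mathcal S$ and actions $\mathcal A$, a horizon $H$, transitions $P$, rewards $r_P,r_A$ and an initial state $\hat s$. We include the timestep in the state, and all value functions vanish at time $H$. Social welfare is $r_{\rm sw}=r_P+r_A$. A history $\tau$ is a trajectory ending in a state, and $\tau as'$ denotes its extension by one step. Inputs are rational, and $\epsilon\in(0,1)$.

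**Subsidy Scheme and Action Policy** A scheme pays $\Delta r(\tau,a)\ge0$ from the principal to the agent. A policy $\pi$ maps histories to distributions over actions. Either is *Markovian* if it depends on the history only through the current state.

**Value Functions** Under a given scheme, $V_P^\pi(\tau)$ and $V_A^\pi(\tau)$ are the expected future payoffs, including subsidies. Their sum is $V^\pi_{\rm sw}(\tau)$, whose maximum over $\pi$ is $V^*_{\rm sw}(\tau)$. Let $U(\tau)=\max_\pi V_A^\pi(\tau)$. A superscript $0$ refers to the zero scheme. The *gap* of action $a$ at a history $\tau$ ending in $s$ is
$$g(\tau,a)=U(\tau)-r_A(s,a)-\Delta r(\tau,a)-\mathbb E_{s'}U(\tau as')\ge0 .$$
By telescoping, the *regret* $G^\pi(\tau)=U(\tau)-V_A^\pi(\tau)$ equals the expected sum of future gaps. Moreover,
$$V_P^\pi=V_{\rm sw}^\pi+G^\pi-U. \tag{2.1}$$

**Agent Models** We use four constraints on $\pi$, all from Hu and Tao.

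- *Global* (gl): $G^\pi(\hat s)\le\epsilon$.
- *Value-consistent* (vc): $G^\pi(\tau)\le\epsilon$ for all $\tau$.
- *Markovian value-consistent* (mvc): $\pi$ is value-consistent and Markovian. We use this model only with Markovian schemes.
- *Greedy* (gr): $\sum_a\pi(a\mid\tau)g(\tau,a)\le\epsilon$ for all $\tau$.

The feasible sets satisfy $\Pi^{\rm mvc}\subseteq\Pi^{\rm vc}\subseteq\Pi^{\rm gl}\cap\Pi^{\rm gr}$. Under a Markovian scheme, backward induction finds a Markovian greedy policy that is worst for the principal from every state simultaneously. Memory therefore makes no difference to the greedy agent under such a scheme.

**Optimization Objective** For an agent model $\bullet$, let
$$\mathrm{Val}^\bullet(\Delta r)=\min_{\pi\in\Pi^\bullet}V_P^\pi(\hat s).$$
Its supremum over Markovian schemes is $\mathrm{OPT}^\bullet$, and its supremum over all schemes is $\mathrm{OPT}^\bullet_{\rm hist}$.

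**Normalization** An instance is *normalized* if $V^*_{\rm sw}(\tau)-V^\pi_{\rm sw}(\tau)\le1$ for all $\tau,\pi$. This can be arranged by rescaling the rewards and $\epsilon$ together.

A *goal instance* has $r_A=0$ and $r_P\in\{0,1\}$, with total reward at most $1$ on every trajectory. In addition, some policy surely earns $1$ and some policy surely earns $0$. Goal instances are normalized.

## 3 Warm-up: The Range of the Principal's Value

Let $B=V^*_{\rm sw}(\hat s)-U^0(\hat s)$, the principal's value against a perfectly rational agent. Define
$$d(\pi)=V^*_{\rm sw}(\hat s)-V^\pi_{\rm sw}(\hat s),\qquad c(\pi)=U^0(\hat s)-V_A^{\pi,0}(\hat s),$$
$$\Psi(y)=\max_\pi\{y\,d(\pi)-c(\pi)\}.$$
On a normalized instance, $\Psi$ is nondecreasing and $1$-Lipschitz, and $\Psi(0)=0$.

For $y\in(0,1]$, let $Z$ be the optimal value function for the reward $r_A-y\,r_{\rm sw}$. The *share-$y$ scheme* is
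$$\Delta r_y(s,a)=Z(s)-r_A(s,a)+y\,r_{\rm sw}(s,a)-\mathbb E_{s'}Z(s')\ge0 .$$
This is the scheme in Theorem 4.1 of Hu and Tao, with their parameter set to $1-y$.

**Proposition 3.1** (Hu & Tao, 2026). $\mathrm{Val}^{\rm gl}(\Delta r_y)\ge B-\Psi(y)-\epsilon/y+\epsilon$.

*Proof.* Telescoping gives $V_A^\pi(\hat s)=Z(\hat s)+yV^\pi_{\rm sw}(\hat s)$, so every feasible policy has $d(\pi)\le\epsilon/y$. Hence
$$V_P^\pi(\hat s)\ge(1-y)\big(V^*_{\rm sw}(\hat s)-\epsilon/y\big)-Z(\hat s).$$
Now substitute $Z(\hat s)=U^0(\hat s)-yV^*_{\rm sw}(\hat s)+\Psi(y)$. □

The same function $\Psi$, evaluated at $\lambda$, limits every scheme against a state-wise agent.

**Proposition 3.2** (Upper bound). *On every normalized instance,*
$$\mathrm{OPT}^{\rm gr}_{\rm hist}\le\mathrm{OPT}^{\rm vc}_{\rm hist}\le B-\Psi(\lambda).$$

*Proof Sketch.* The agent follows a harmful policy, and switches to an exact best response just often enough to remain value-consistent. The harm then decays at most exponentially in the agent's gain from switching. Balancing harm against gain gives $\min_t(e^{-t}+\epsilon t)=\lambda$. The full proof is in Appendix A.1. □

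On goal instances, $B=1$ and $\Psi(y)=y$. Taking $y=\sqrt\epsilon$ gives
$$(1-\sqrt\epsilon)^2\le\mathrm{Val}^{\rm vc}(\Delta r_{\sqrt\epsilon})\le\mathrm{OPT}^{\rm vc}\le\mathrm{OPT}^{\rm vc}_{\rm hist}\le1-\lambda. \tag{3.1}$$
The two ends differ by exactly $\gamma$.

## 4 Value-Consistent ε-IC Agents

### 4.1 Hardness of Approximation

**Theorem 4.1.** *Fix a rational $\epsilon\in(0,1)$ and $\delta\in(0,\gamma/2)$. There are constants $H,R$ such that, for goal instances with horizon $H$ and $R$ actions, it is NP-hard to distinguish the following cases.*

- *Yes:* $\mathrm{OPT}^{\rm mvc}\ge\mathrm{OPT}^{\rm vc}\ge1-\lambda-\delta$.
- *No:* $\mathrm{OPT}^{\rm vc}\le\mathrm{OPT}^{\rm mvc}\le(1-\sqrt\epsilon)^2+\delta$.

*Proof Sketch.* Each right vertex of a Label Cover instance has *tracks*. A track is a path with one block per label, and each block is a sequence of refusals followed by a chance to quit.

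A shrinking bonus in a block requires $U$ to fall across that block. Since $U$ never rises along a track, the principal can afford this in only a bounded number of blocks, which form a short list of labels. If no good labeling exists, the agent almost always enters a block outside the list. There it reaches the chance to quit at negligible regret, and the one-step bound $(1-\sqrt\epsilon)^2$ applies.

The difficult part is to lose nothing in the Yes case, because the agent can also err when selecting its label. Two devices prevent this loss.

1. The label is selected by repeated votes, and each dissenting vote moves the agent one step further into its block. A single shrinking bonus then deters both wrong votes and refusals.
2. Each track is entered through only a sparse random set of labels. Together with smoothness, this makes wrong labels almost worthless to the agent.

The full proof is in Appendices A.2 and A.3. □

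### 4.2 The Approximation Threshold

**Theorem 4.2.** *Fix a rational $\epsilon\in(0,0.08]$, and consider normalized instances.*

1. *The share-$\sqrt\epsilon$ scheme satisfies $\mathrm{Val}^{\rm vc}\ge\mathrm{OPT}^{\rm vc}_{\rm hist}-\gamma\ge\mathrm{OPT}^{\rm vc}-\gamma$.*
2. *Unless P = NP, there is no constant $\gamma'<\gamma$ for which a polynomial-time algorithm always returns a Markovian scheme with $\mathrm{Val}^{\rm vc}\ge\mathrm{OPT}^{\rm vc}-\gamma'$.*

*On goal instances, both parts hold for every rational $\epsilon\in(0,1)$.*

*Proof.* The ratio $\lambda/\sqrt\epsilon$ increases on $(0,1/e)$ and is below $1$ at $0.08$. Thus $\lambda\le\sqrt\epsilon$, and $\Psi(\sqrt\epsilon)\le\Psi(\lambda)+\sqrt\epsilon-\lambda$. Part 1 now follows from Propositions 3.1 and 3.2. On goal instances it follows from (3.1).

For part 2, we may assume $\gamma'\ge0$. Apply Theorem 4.1 with $\delta=(\gamma-\gamma')/3$. In the Yes case, the returned scheme has value at least $(1-\sqrt\epsilon)^2+2\delta$. Appendix A.3 constructs, in polynomial time, a feasible Markovian response to any Markovian scheme. In the No case, that response leaves the principal at most $(1-\sqrt\epsilon)^2+\delta$. Evaluating it distinguishes the cases. □

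**Remark** The scheme in part 1 takes one backward induction to compute. If $\sqrt\epsilon$ is irrational, rounding it up to $n$ bits adds at most $2^{-n}$ to the error.

**Markovian vs. Non-Markovian Agents** The proof of part 2 applies unchanged to the mvc agent. An exact best response shows that $\mathrm{OPT}^{\rm mvc}\le B$, so the share-$\sqrt\epsilon$ scheme has error at most $2\sqrt\epsilon-\epsilon$. The threshold for this agent therefore lies in $[\gamma,\gamma+\lambda]$.

## 5 Greedy ε-IC Agents

A greedy agent can spend $\epsilon$ again at every step. If each block offers many chances to quit, a block without a shrinking bonus loses almost the whole reward.

**Theorem 5.1.** *Fix rationals $0<\epsilon'\le\epsilon\le0.01$ and $\delta\in(0,1-12\lambda)$, where $\lambda=\lambda(\epsilon)$. For goal instances with a suitable constant horizon and number of actions, it is NP-hard to distinguish the following cases.*

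- *Yes: $\mathrm{OPT}^{\rm gr}\ge1-12\lambda$ at tolerance $\epsilon$.*
- *No: $\mathrm{OPT}^{\rm gr}\le\delta$, even at tolerance $\epsilon'$.*

The proof is in Appendix A.4. Since $\mathrm{Val}^{\rm gr}$ can be computed by backward induction, it is NP-hard to find a Markovian scheme that earns any constant fraction of the optimum. It is also NP-hard to achieve any constant additive error below $1-12\lambda$.

Conversely, on a normalized instance the zero scheme earns at least
$$\min_\pi V_P^{\pi,0}(\hat s)=B-\Psi(1)\ge B-\Psi(\lambda)-(1-\lambda).$$
By Proposition 3.2, its additive error is at most $1-\lambda$.

## 6 Non-Markovian Subsidy Schemes

**Theorem 6.1.** *Let $\bullet\in\{\mathrm{vc},\mathrm{gr}\}$. Given a normalized instance and $\epsilon,\delta\in(0,1)$, one can compute a history-dependent scheme, represented by a finite automaton, with $\mathrm{Val}^\bullet\ge\mathrm{OPT}^\bullet_{\rm hist}-\delta$. The running time is polynomial in the input size, $1/\epsilon$ and $1/\delta$.*

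*Proof Sketch.* Dualizing the agent's constraint at each history turns the max-min problem into a maximization. The past then matters only through the accumulated multiplier and the value promised to the agent. Both can be restricted to grids of polynomial size. The full proof is in Appendix A.5. □

## 7 Conclusion

For Markovian subsidies and $\epsilon\le0.08$, the scheme designed for a globally $\epsilon$-IC agent has the best worst-case additive guarantee that an efficient algorithm can offer against a value-consistent agent, unless P = NP. Against a greedy agent with small tolerance, even paying nothing is nearly best in this sense. Subsidies with memory remove both barriers.

We have not determined the exact threshold for general instances with $\epsilon>0.08$. The terms of order $\epsilon\log(1/\epsilon)$ for the mvc and greedy agents also remain open.

## A Appendix

### A.1 Proof of Proposition 3.2

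The first inequality holds because $\Pi^{\rm vc}\subseteq\Pi^{\rm gr}$. For the second, fix any scheme and a deterministic policy $\pi$ attaining $\Psi(\lambda)$. Put $D(\tau)=V^*_{\rm sw}(\tau)-V_{\rm sw}^\pi(\tau)\in[0,1]$, and define
$$\Phi(D,w)=D\,e^{-w/(\epsilon D)},\qquad\Phi(0,w)=0 .$$
This is the perspective of a convex function. It is convex and positively homogeneous on $[0,\infty)^2$, and hence subadditive.

*Claim.* From every history $\tau$ there is a policy $\sigma$, value-consistent at $\tau$ and all its extensions, such that
$$w:=V_A^\sigma(\tau)-V_A^\pi(\tau)\ge0,\qquad V^*_{\rm sw}(\tau)-V^\sigma_{\rm sw}(\tau)\ge\Phi(D(\tau),w).$$

We use backward induction. The terminal case is trivial. Let $\tau$ end in $s$, and let $a=\pi(\tau)$. Let $\sigma_1$ play $a$ and then the policies given by induction, whose gains we denote by $w(\tau as')$. After any other action, it plays an exact best response. Set
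$$d_0=V^*_{\rm sw}(\tau)-r_{\rm sw}(s,a)-\mathbb E V^*_{\rm sw}(\tau as')\ge0 .$$
Then $D(\tau)=d_0+\mathbb E D(\tau as')$, and the agent's gain from $\sigma_1$ over $\pi$ is $w_1=\mathbb E\,w(\tau as')$. By homogeneity and subadditivity,
$$V^*_{\rm sw}(\tau)-V^{\sigma_1}_{\rm sw}(\tau)\ge\Phi(d_0,0)+\mathbb E\,\Phi\big(D(\tau as'),w(\tau as')\big)\ge\Phi(D(\tau),w_1).$$

Let $G_1=G^{\sigma_1}(\tau)$. If $G_1\le\epsilon$, take $\sigma=\sigma_1$.

Otherwise $g(\tau,a)>0$, because the continuation regrets are at most $\epsilon$. Let $\sigma$ play $\sigma_1$ with probability $p=\epsilon/G_1$. With the remaining probability it plays an exact best response, whose first action differs from $a$. This policy is value-consistent, and its gain is $w=w_1+G_1-\epsilon$. Hence
$$p=\frac1{1+(w-w_1)/\epsilon}\ge e^{-(w-w_1)/\epsilon}.$$
Its welfare shortfall is at least $p\,\Phi(D(\tau),w_1)$, which is at least $\Phi(D(\tau),w)$ because $D(\tau)\le1$. This proves the claim.

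Apply the claim at $\hat s$. Subsidies are nonnegative, so $V_A^\pi(\hat s)\ge U^0(\hat s)-c(\pi)$. Therefore
$$B-V_P^\sigma(\hat s)\ge\Phi(d(\pi),w)+w-c(\pi)\ge d(\pi)\min_{t\ge0}(e^{-t}+\epsilon t)-c(\pi)=\Psi(\lambda).\qquad\square$$

### A.2 The Reduction

A Label Cover instance consists of a distribution on the edges $e=(u,x)$ of a bipartite multigraph, an alphabet $[R]$, and maps $\rho_e:[R]\to[R]$. A labeling satisfies $e$ if $\rho_e$ sends the label of $u$ to the label of $x$. The *value* is the largest probability that a labeling satisfies a random edge.

The PCP and parallel repetition theorems (Arora et al., 1998; Raz, 1998) give the following. For every $\xi>0$, there is an alphabet size for which it is NP-hard to distinguish value $1$ from value at most $\xi$.

An instance is *$\eta$-smooth* if $\Pr_{e\mid u}[\rho_e(a)=\rho_e(a')]\le\eta$ for every left vertex $u$ and all labels $a\ne a'$. The next lemma is standard, and we include a proof for completeness.

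**Lemma A.1.** *For every $\eta=1/m$ with integer $m\ge2$, and every $\xi>0$, the same hardness holds for $\eta$-smooth instances over some constant alphabet.*

*Proof.* Start with a hard instance. Draw independent edges $e_j=(u_j,x_j)$ for $j\in[m]$, and a uniform $i\in[m]$. The new edge joins $(u_1,\dots,u_m)$ to $(i,(u_j)_{j\ne i},x_i)$. Labels are $m$-tuples. The new map applies $\rho_{e_i}$ in coordinate $i$ and copies the other coordinates.

A perfect labeling lifts coordinatewise. Conversely, once $i$ and $(u_j)_{j\neq i}$ are fixed, the $i$th coordinates of the labels form a labeling of the original instance. So the value does not increase. Finally, two labels that differ in coordinate $j$ can have the same image only when $i=j$. □

**Construction** Take an $\eta$-smooth instance with alphabet $[R]$, $R\ge2$, and integers $k,N\ge1$. The action set is $[R]$, and $r_A=0$.

*Tracks.* For each right vertex $x$ and each $I\subseteq[R]$ there is a track $(x,I)$. It is a path made of blocks $1,\dots,R$, in that order. Each block has $k$ *finish states*, numbered $0,\dots,k-1$, followed by $N$ *quit states*. Action $1$ *advances* to the next state of the track, or to a sink after the last state. Every other action *exits* to the sink. Exiting at a finish state gives the principal $1$. All other rewards are zero.

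*Ballot.* From $\hat s$, a left vertex $u$ is drawn from its marginal distribution. The agent then casts $2k-1$ votes in $[R]$, one per step. The state records $u$ and the votes so far. We call the state after the last vote a *tally state*.

*Entry.* If no label has at least $k$ votes, the tally state leads to the sink. Otherwise, let $a$ be the winner and let $j\le k-1$ be the number of other votes. The transition has three steps.

1. Draw $e=(u,x)$ conditionally on $u$, and put $\ell=\rho_e(a)$.
2. Draw $I$ by including $\ell$, and including each other label independently with probability $\eta$.
3. Enter track $(x,I)$ at finish state $j$ of block $\ell$.

*Timing.* The $i$th state of each track belongs to time $2k+i$. Deterministic chains of waiting states delay entry until that time. The sink is a chain that lasts until $H=2k+R(k+N)+1$. At $\hat s$ and at tally, waiting and sink states, all actions have the same effect.

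For constant parameters, the construction takes polynomial time. Voting unanimously and exiting immediately earns $1$, while always advancing earns $0$. So this is a goal instance.

**A scheme from a perfect labeling** Let $a^*(u),\ell^*(x)$ satisfy every edge. Choose $v_0>\dots>v_{k-1}>0$, set $v_j=0$ for $j\ge k$, and put $b=2\eta v_0$.

On each track $(x,I)$ with $\ell^*(x)\in I$, pay $v_j$ for exiting at finish state $j$ of block $\ell^*(x)$. Pay nothing at other track states, waiting states or sink states. Then $U=v_j$ at those finish states, $U\le v_0$ throughout those tracks, and $U=0$ on all other tracks.

Now consider a tally state in which $j$ votes differ from $a^*(u)$.

- If $j<k$, the winner is $a^*(u)$ and the continuation value is exactly $v_j$. Pay $b$.
- If $j\ge k$, there is either no winner or a winner $a\ne a^*(u)$. In the latter case, $\ell^*(x)\in I$ requires either $\rho_e(a)=\rho_e(a^*(u))$ or the random inclusion of $\ell^*(x)$. This has probability at most $2\eta$. In both cases the continuation value is at most $b$. Pay the amount that raises it to $b$.

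Pay nothing before the tally. Then $U=b+v_j$ at every ballot state with $j$ wrong votes, and $U(\hat s)=(1+2\eta)v_0$.

A *mistake* is a wrong vote or, after a ballot with fewer than $k$ wrong votes, an advance at a finish state of the entry block. For $j\le k$, the $j$th mistake has gap $v_{j-1}-v_j$. A trajectory with fewer than $k$ mistakes earns reward $1$.

For any policy $\pi$, let $p_j$ be the probability of at least $j$ mistakes, and let
$$T_j=\sum_{i=j+1}^k(v_{i-1}-v_i)\,p_i .$$
Since $G^\pi(\hat s)\ge T_0$, equation (2.1) gives
$$V_P^\pi(\hat s)\ge1-p_k+T_0-(1+2\eta)v_0. \tag{A.1}$$

**A labeling from an arbitrary scheme** Fix any Markovian scheme and $\theta>0$. Since $r_A=0$, all agent values are nonnegative, and every gap at a state $s$ is at most $U(s)$.

Number the states of a track $1,\dots,n$. Let $\omega(i)$ be the gap of advancing at $i$. Put $C(i)=\sum_{i'\ge i}\omega(i')$ and $C(n+1)=0$. Subsidies are nonnegative, so $U(i)\ge\omega(i)+U(i+1)$, where $n+1$ denotes the sink. Thus $U$ is nonincreasing along the track, and $C(i)\le U(i)$.

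Call $i$ a *checkpoint* if $\lfloor C(i)/\theta\rfloor>\lfloor C(i+1)/\theta\rfloor$. A *run* is a maximal interval of non-checkpoints. A block is *guarded* if it contains a checkpoint with $C\le2$. We use four facts.

- **(F1)** At a checkpoint, some exit has zero gap, because $\omega>0$ there.
- **(F2)** The sum of $\omega$ over a run is less than $\theta$.
- **(F3)** A track has at most $2/\theta$ guarded blocks, because $\lfloor C/\theta\rfloor$ takes distinct positive values at checkpoints.
- **(F4)** If $i$ lies in an unguarded block and $U(i)\le2$, there is no checkpoint from $i$ to the end of that block. Indeed, $C\le2$ at all of those states.

**Lemma A.2.** *Suppose the Label Cover value is at most $\xi$. If the agent votes by a deterministic Markovian policy, it enters a guarded block with probability at most $2\xi/(\theta\eta)$.*

*Proof.* Let $a(u)$ be the winner at $u$, or an arbitrary label if there is none. Let $I$ contain each label independently with probability $\eta$, and define
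$$f(x,\ell)=\Pr_I[\text{block }\ell\text{ of }(x,I)\text{ is guarded}\mid\ell\in I].$$
The probability to be bounded is at most $\mathbb E_e f(x,\rho_e(a(u)))$.

Conditioning on $\ell\in I$ multiplies a probability by at most $1/\eta$. So (F3) gives $\sum_\ell f(x,\ell)\le\Lambda:=2/(\theta\eta)$. We can therefore label each $x$ at random so that it receives $\ell$ with probability at least $f(x,\ell)/\Lambda$. Together with $a(\cdot)$, this satisfies a random edge with probability at least $\mathbb E_e f(x,\rho_e(a(u)))/\Lambda$. That probability is at most $\xi$. □

### A.3 Proof of Theorem 4.1

Take $N=1$. We choose the other constants in the order $k,\eta,\theta,\xi$. Lemma A.1 then determines $R$.

**Yes case** For $k\ge2$, put
$$\zeta=\epsilon\big(\epsilon^{-1/(k-1)}-1\big),\qquad v_j=\epsilon+(k-1-j)\zeta\quad(0\le j<k).$$
The first $k-1$ mistakes have gap $\zeta$, and the $k$th has gap $\epsilon$.

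Let $\pi\in\Pi^{\rm vc}$ and $1\le j<k$. The histories immediately after the $j$th mistake are disjoint events of total probability $p_j$. Each has regret at most $\epsilon$, and every later mistake follows one of them. Hence $T_j\le\epsilon p_j$, and
$$T_{j-1}=\zeta p_j+T_j\ge(1+\zeta/\epsilon)\,T_j .$$
Iterating gives
$$T_0\ge(1+\zeta/\epsilon)^{k-1}T_{k-1}=\epsilon^{-1}\cdot\epsilon p_k=p_k .$$
By (A.1), $V_P^\pi(\hat s)\ge1-(1+2\eta)v_0$.

As $k\to\infty$, we have $(k-1)\zeta\to\epsilon\ln(1/\epsilon)$, so $v_0\to\lambda$. Choose $k$ large and then $\eta$ small, so that $(1+2\eta)v_0\le\lambda+\delta$.

**No case** Fix a Markovian scheme and a rational $\theta\in(0,\epsilon)$. Define a Markovian policy as follows.

- Off the tracks, play a fixed zero-gap action.
- At a checkpoint, take a zero-gap exit, which exists by (F1).
- In a run, always advance, except at its last quit state $z$, if it has one. At $z$, exit with probability $p_z=\min\{1,(\epsilon-\theta)/U(z)\}$ and otherwise advance. If $U(z)=0$, set $p_z=1$.

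The regret is zero at checkpoints and in the sink. By (F2), the regret at any state of a run is at most $\theta+(\epsilon-\theta)=\epsilon$. The regret at every remaining state is an average of these values. So the policy belongs to $\Pi^{\rm mvc}$. It is computable in polynomial time, and its feasibility does not depend on the Label Cover value.

Suppose the agent enters a track at state $i$. The principal's value there is the probability of earning the reward minus $V_A(i)$, and $V_A(i)\ge\max\{0,U(i)-\epsilon\}$. This value is always at most $1$, and it is negative if $U(i)>2$.

Suppose instead that $U(i)\le2$ and the block is unguarded. By (F4), the run of $i$ contains a later quit state. The agent therefore reaches the last quit state $z$ of this run, and $U(z)\le U(i)$.

If $U(i)\le\epsilon-\theta$, then $p_z=1$ and $V_P(i)\le0$. Otherwise, the AM–GM inequality gives
$$V_P(i)\le1-\frac{\epsilon-\theta}{U(i)}-U(i)+\epsilon\le1+\epsilon-2\sqrt{\epsilon-\theta}\le(1-\sqrt\epsilon)^2+2\sqrt\theta .$$

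The principal earns nothing off the tracks, and payments there only lower her value. By Lemma A.2,
$$V_P(\hat s)\le(1-\sqrt\epsilon)^2+2\sqrt\theta+\frac{2\xi}{\theta\eta}.$$
Choose $\theta$ and then $\xi$ so that the last two terms sum to at most $\delta$. □

### A.4 Proof of Theorem 5.1

**Yes case** Take $k=\lceil\log_2(1/\epsilon)\rceil$, $\eta=1/(32k)$, and $v_j=8\epsilon(k-j)$ for $j\le k$. Each of the first $k$ mistakes has gap $8\epsilon$. Until the $k$th mistake, a greedy agent therefore errs with conditional probability at most $1/8$ at each step.

The placement of the first $k$ mistakes is determined by which votes are among them, because the rest must be the first moves on the track. There are at most $2^{2k-1}$ placements, and each has probability at most $8^{-k}$. Thus $p_k\le2^{-k-1}\le\epsilon/2$. By (A.1),
$$V_P^\pi(\hat s)\ge1-\epsilon-8\epsilon k\ge1-9\epsilon-\frac8{\ln2}\,\epsilon\ln(1/\epsilon)\ge1-12\lambda .$$

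**No case** Take $\theta=\epsilon'$ and fix a Markovian scheme. Let the agent play fixed zero-gap actions until it enters a track at a state $i$. From there it plays the greedy continuation that is worst for the principal. Any greedy continuation gives an upper bound on her value at $i$.

If $U(i)>2$, an exact best response makes her value negative.

If $U(i)\le2$ and the block is unguarded, the agent may advance through its finish states, by (F2) and (F4). At each quit state of the block, all gaps are at most $2$. The agent may therefore exit with probability $\epsilon'/2$ and otherwise play a zero-gap action. It then earns the reward with probability at most $(1-\epsilon'/2)^N$.

By Lemma A.2,
$$\mathrm{Val}^{\rm gr}\le(1-\epsilon'/2)^N+\frac{2\xi}{\theta\eta},$$
which is at most $\delta$ for large $N$ and small $\xi$. □

### A.5 Proof of Theorem 6.1

**Gap tables** A *gap table* is a function $g(\tau,a)\ge0$ with $\min_ag(\tau,a)=0$ at every nonterminal history. The regrets and the feasible policies depend on a scheme only through its gap table. Let $K(g)$ be the minimum of $V_{\rm sw}^\pi(\hat s)+G^\pi(\hat s)$ over feasible $\pi$. Let $U_g$ be the optimal value function for the reward $r_A+g$.

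A scheme with table $g$ has $U\ge U_g$, by backward induction. By (2.1), its value is at most $K(g)-U_g(\hat s)$.

Conversely, suppose that $\widehat U$ vanishes at time $H$ and that
$$\widehat U(\tau)\ge r_A(s,a)+g(\tau,a)+\mathbb E\widehat U(\tau as')\quad\text{for all }\tau,a. \tag{A.2}$$
Paying the slack in (A.2) gives a scheme with table $g$, agent value $\widehat U$, and principal value $K(g)-\widehat U(\hat s)$.

**Multipliers** For $\alpha\ge1$, let $\psi(\tau,\alpha)$ be the minimum of $V^\pi_{\rm sw}(\tau)+\alpha G^\pi(\tau)$ over policies that are feasible from $\tau$ onward. Thus $K(g)=\psi(\hat s,1)$. We claim that
$$\psi(\tau,\alpha)=\max_{\beta\ge\alpha}\Big\{\min_a\big[r_{\rm sw}(s,a)+\beta g(\tau,a)+\mathbb E\,\psi(\tau as',\beta^\circ)\big]-(\beta-\alpha)\epsilon\Big\}. \tag{A.3}$$
For the value-consistent agent, $\beta^\circ=\beta$. For the greedy agent, we use only $\alpha=1$ and set $\beta^\circ=1$.

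In the value-consistent case, consider the pairs $(V_{\rm sw}^\pi(\tau),G^\pi(\tau))$ of policies that are feasible at all proper extensions of $\tau$. By induction these pairs form a polytope. It is the convex hull, over actions, of shifted and weighted sums of the successors' feasible polytopes. Linear programming duality for the single constraint $G^\pi(\tau)\le\epsilon$, with multiplier $\beta-\alpha$, gives (A.3). In the greedy case, dualize the constraint on the current action distribution instead.

By normalization, $r_{\rm sw}(s,a)+\mathbb E\psi(\tau as',\cdot)$ lies in $[V^*_{\rm sw}(\tau)-1,\,V^*_{\rm sw}(\tau)]$ for every $a$. Some action has zero gap, so the inner minimum in (A.3) lies in the same interval. This has two consequences:

- An action with gap at least $1$ never lowers that minimum. Capping all gaps at $1$ therefore preserves $\psi$, and it does not increase $U_g$.
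- The maximum is attained at some $\beta\le\alpha+1/\epsilon$.

A *multiplier table* assigns a number $\beta(\tau)\ge\alpha(\tau)$ to each history, where $\alpha(\hat s)=1$ and $\alpha(\tau as')=\beta(\tau)^\circ$. Evaluating (A.3) with these choices in place of the maxima gives a value $\varphi\le K(g)$ at the root. Choosing maximizers from the root downward gives equality.

**Rounding** Let $\kappa=1/\lceil H(|\mathcal S|+3)/\delta\rceil$, and write $\lceil\cdot\rceil_\kappa$ for rounding up to a multiple of $\kappa$. Start from any scheme. Cap its gaps, choose optimal multipliers as above, and round both tables up.

The inequalities $\beta\ge\alpha$ are preserved, and all multipliers lie in $[1,2+H/\epsilon]$. The value $\varphi$ falls by at most $H\kappa$, and $U_g(\hat s)$ rises by at most $H\kappa$.

Put $\tilde r(s,a)=r_A(s,a)+\mathbb EU^0(s')-U^0(s)$, so that $\max_a\tilde r(s,a)=0$. Define promises by $q=0$ at time $H$ and
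$$q(\tau)=\Big\lceil\max_a\Big\{\tilde r(s,a)+g(\tau,a)+\sum_{s'}\big\lceil P(s'\mid s,a)\,q(\tau as')\big\rceil_\kappa\Big\}\Big\rceil_\kappa .$$
By induction, $0\le q\le2(H-h)$ at time $h$, and
$$U^0(\hat s)+q(\hat s)\le U_g(\hat s)+H(|\mathcal S|+1)\kappa .$$
Consequently, $\varphi-U^0(\hat s)-q(\hat s)$ is at least the value of the original scheme minus $\delta$.

**Dynamic program** Restrict gaps, multipliers and promises to multiples of $\kappa$ in the ranges above. Set $\Gamma(s,\alpha,0)=0$ at time $H$. At earlier states, set
$$\Gamma(s,\alpha,q)=\max_{\beta\ge\alpha,\ a_0\in\mathcal A}\Big\{\min_a\Gamma_a-(\beta-\alpha)\epsilon\Big\}.$$
Here $\Gamma_a$ is the maximum of
$$r_{\rm sw}(s,a)+\beta g_a+\sum_{s'}P(s'\mid s,a)\,\Gamma(s',\beta^\circ,q_{s'})$$
over a gap $g_a\in[0,1]$ and promises $(q_{s'})$. We require $g_a=0$ when $a=a_0$, and
$$\tilde r(s,a)+g_a+\sum_{s'}\lceil P(s'\mid s,a)\,q_{s'}\rceil_\kappa\le q .$$
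Sums range over successors of positive probability, and infeasible problems have value $-\infty$.

For each $g_a$, this is a multiple-choice knapsack problem whose weights, in units of $\kappa$, are polynomially bounded integers. It is solved by processing one successor at a time. All finite entries have polynomial bit length, since they are sums of terms containing at most $H$ transition probabilities each.

The rounded tables of any scheme are feasible choices in this recursion. Hence
$$\max_q\{\Gamma(\hat s,1,q)-U^0(\hat s)-q\}\ge\mathrm{OPT}^\bullet_{\rm hist}-\delta .$$

Conversely, the maximizing choices define an automaton with memory $(\alpha,q)$. It generates a gap table and a multiplier table with $\varphi=\Gamma(\hat s,1,q)$, and the function $\widehat U=U^0+q$ satisfies (A.2). Paying the slack in (A.2) gives a scheme whose value is at least the left-hand side above. □
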